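\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath, amsfonts}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\proofname}{\bf Proof}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\Cov}{\mathop{\mathrm{Cov}}\nolimits}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\ph{\varphi}
\def\bph{\bar\varphi}
\def\vt{\vartheta}

\begin{document}

\title[Upper and lower classes of the maximal $k$-spacing]{On the upper and lower classes of the maximal uniform $k$-spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the longest interval containing $k_n-1$ of the first $n$ terms of an i.i.d.\ uniform sequence. We give necessary and sufficient series tests for its length to exceed a given boundary infinitely often, and to fall below it infinitely often. The boundary is assumed to be monotone on a natural scale. The sequence $k_n$ may be constant, or any sequence of regular growth with $\log(n/k_n)/\log\log\log n\to\infty$. The lower test appears to be new already for $k_n=1$. Its form changes as $k_n$ passes from $\log n$ to $(\log n)(\log\log n)^2$.
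\end{abstract}

\maketitle

\section{Introduction and the main result}

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Write $U_{1:n}\le\dots\le U_{n:n}$ for the order statistics of the first $n$ of them, and put $U_{0:n}:=0$, $U_{(n+1):n}:=1$. The \textit{maximal $k$-spacing} is
$$M_n^{(k)}:=\max_{0\le i\le n+1-k}\bigl(U_{(i+k):n}-U_{i:n}\bigr).$$
Let $\log_j$ denote the $j$ times iterated logarithm. Mijatovi\'c and Vysotsky~\cite{MV} showed that for fixed $k$,
$$G_n^{(k)}:=nM_n^{(k)}-\log n-(k-1)\log_2 n+\log (k-1)!$$
has a Gumbel limit law; see also~\cite{Holst} for the related problem of covering a circle $k$ times. The almost sure fluctuations are more delicate. For $k=1$, Devroye~\cite{Dev81,Dev82} proved that
$$\limsup_{n\to\infty}\frac{G_n^{(1)}}{\log_2 n}=2,\qquad \liminf_{n\to\infty}\bigl(G_n^{(1)}+\log_3 n\bigr)=-\log 2\qquad\text{a.s.},$$
and Deheuvels~\cite{Deh} refined the first relation to any number of iterated logarithms. Strong laws for $k$ of order at most $\log n$ are due to Deheuvels and Devroye~\cite{DD}, and for larger $k$ to Mason~\cite{Mason}. The times at which maximal spacings decrease were recently studied in~\cite{Penrose}.

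The final form of such a theory is a test of Kolmogorov--Erd\H{o}s type, which decides for every monotone boundary whether it is crossed infinitely often. In this paper we prove both the upper and the lower test, for fixed $k$ and for $k=k_n$ growing almost as fast as $n$. We know of no earlier necessary and sufficient condition for the lower class, even when $k=1$.

Put $L_n:=\log(n/k_n)$. We assume that the positive integers $k_n$ satisfy, for some constant $C_0$,
\begin{equation}\label{eq:K1}
|k_{n'}-k_n|\le C_0\Bigl(1+k_n\frac{|n'-n|}{n}\Bigr)\qquad\text{whenever } n/2\le n'\le 2n,
\end{equation}
and
\begin{equation}\label{eq:K2}
L_n/\log_3 n\to\infty .
\end{equation}
Condition~\eqref{eq:K1} holds for the integer part of any non-decreasing sequence $\kappa_n\ge1$ with $\kappa_n/n$ non-increasing. Condition~\eqref{eq:K2} says that $n/k_n$ outgrows every power of $\log\log n$; we do not treat larger $k_n$. Boundaries will be measured by the function
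$$\psi_k(y):=\Bigl(1-\frac{k-1}{y}\Bigr)\frac{y^{k-1}e^{-y}}{(k-1)!},$$
which decreases strictly to zero on $[k+\sqrt k,\infty)$.

\begin{theo}\label{thm:main}
Assume \eqref{eq:K1} and \eqref{eq:K2}. Let $y_n\ge k_n+\sqrt{k_n}$ and $\ph_n:=n\psi_{k_n}(y_n)$.

\smallskip
{\rm(a)} If $\ph_n$ is eventually non-increasing, then $\P(nM_n^{(k_n)}>y_n\text{ i.o.})$ is $0$ or $1$ according as the series
$$\sum_n\frac{L_n+\log_2 n}{n}\,\ph_n$$
converges or diverges.

\smallskip
{\rm(b)} If $\ph_n$ is eventually non-decreasing, then $\P(nM_n^{(k_n)}\le y_n\text{ i.o.})$ is $0$ or $1$ according as the series
$$\sum_n\frac{L_n}{n}\,\min\Bigl(\ph_n,\sqrt{1+k_n/L_n}\Bigr)\,\ph_n e^{-\ph_n}$$
converges or diverges.
\end{theo}

The minimum in (b) produces a transition that the law of the iterated logarithm does not detect.

\begin{cor}\label{cor}
Assume \eqref{eq:K1} and $k_n=O(n^{1-\epsilon})$ for some $\epsilon>0$. Put $\Phi_n:=n\psi_{k_n}(nM_n^{(k_n)})$. Then almost surely
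$$\liminf_{n\to\infty}\frac{\log\Phi_n}{\log_2 n}=-2,\qquad \limsup_{n\to\infty}\frac{\Phi_n}{\log_2 n}=2 .$$
If moreover $\log(k_n/\log n)/\log_3 n\to b\in[-\infty,\infty]$, then almost surely
$$\limsup_{n\to\infty}\frac{\Phi_n-2\log_2 n}{\log_3 n}=\begin{cases}2,& b\le 0,\\ 2+b/2,& 0\le b\le 2,\\ 3,& b\ge 2.\end{cases}$$
In particular, for every fixed $k\ge1$,
\begin{equation}\label{eq:fixed}
\liminf_{n\to\infty}\frac{\log_2 n}{\log_3 n}\bigl(G_n^{(k)}+\log_3 n+\log 2\bigr)=-1\qquad\text{a.s.}
\end{equation}
\end{cor}

Let us explain informally where the series in (b) comes from. The $k$-spacings longer than $y_n/n$ occur in clusters, whose number is roughly Poisson with mean $\ph_n$. Thus $e^{-\ph_n}$ approximates the probability that there are none. A cluster lasts while $\log n$ increases by about $1/L_n$. In the simplest case of fixed $k$, one new point destroys it. The number of clusters then behaves like an infinite server queue, whose idle periods last a fraction $1/\ph_n$ of a lifetime. This gives the terms $L_n\ph_ne^{-\ph_n}/n$. Without the factor $L_n$, they are the terms of the Robbins--Siegmund criterion for maxima of i.i.d.\ variables, see~\cite{RS,Klass}. For large $k$, the excess of a cluster over the boundary moves diffusively, and the idle periods shrink to a fraction $1/\ph_n^2$. Related questions for increments of the Wiener process are studied in~\cite{OW,Grill}.

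The difficulty in (b) is that the event $\{nM_n^{(k_n)}\le y_n\}$ is rare and constrains all the spacings at once, while the proof may lose only constant factors. The key step is Lemma~\ref{lem:valley}. It bounds the change in the emptiest window when the sample size and the window length vary, and it retains both the probability of the rare event and the probability of the exact value of the minimum. It yields a sharp maximal inequality by chaining, and also the short-range decorrelation needed for the second moment method.

\section{Proofs}

We first recall two facts on Poisson processes. Let $\T:=\R/\Z$ and let $\Pi$ be a Poisson process of unit intensity on $\T\times(0,\infty)$. Let $\Pi_t\subset\T$ consist of the first coordinates of the points whose second coordinate, called time, is at most $t$. By the \textit{Mecke formula} \cite[Theorem~4.1]{LP}, the expected sum over $u\in\Pi_t\cap J$ of a non-negative functional of the configuration seen from $u$ is $t|J|$ times its mean under $\P^0$, the law under which an extra point at $0$ is added to $\Pi_t$. By the \textit{Harris inequality} \cite[Theorem~20.4]{LP}, events that are preserved by adding points to $\Pi$ are non-negatively correlated.

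The first lemma reduces the problem to single dyadic ranges of $n$. It rests on the familiar bound for the maximal correlation of partial sums, cf.~\cite{DKS}.

\begin{lem}\label{lem:BC}
Let the event $A_i$ be determined by $(\Pi_t:2^{i-1}\le t\le 2^{i+2})$. Then $\P(A_i\text{ i.o.})$ is $0$ or $1$ according as $\sum\P(A_i)$ converges or diverges.
\end{lem}

\begin{proof}
Let $j\ge i+3$, $s=2^{i+2}$, $t=2^{j-1}$ and $f=\P(A_j|\Pi_t)$. The process $\Pi_t$ is a union of $t/s$ independent copies of $\Pi_s$. The centred conditional expectations of $f$ given these copies have equal variances, and they are projections of $f$ onto mutually orthogonal subspaces. Hence $\Var\E(f|\Pi_s)\le (s/t)\P(A_j)$. By the Markov property,
$$\Cov(1_{A_i},1_{A_j})=\Cov\bigl(1_{A_i},\E(f|\Pi_s)\bigr)\le 2^{-(j-i-3)/2}\sqrt{\P(A_i)\P(A_j)}.$$
So the variance of $\sum_{i\le r}1_{A_i}$ is at most a constant times its mean, and Chebyshev's inequality settles the divergent case. The convergent case is the Borel--Cantelli lemma.
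\end{proof}

\medskip\noindent{\bf The estimate on a dyadic range.}
Let $N$ be a large integer, and let
$$(\log N)^{-4}\le\ph\le 4\log_2N,\qquad |\eta|\le 1/2 .$$
All estimates below hold for $N$ large enough, uniformly in $\ph$ and $\eta$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on the sequence $(k_n)$ and on the constants in the hypotheses at hand. Define
\begin{gather*}
K:=k_N,\qquad \Lambda:=L_N-\log\ph,\qquad Y:=K+\Lambda,\qquad \vt:=\sqrt{\Lambda/Y},\\
\bph:=\max(\ph,1),\qquad h:=\frac1{\vt\bph},\qquad \delta:=\frac{\max(h,h^2)}{Y}=\frac{1}{\Lambda\bph\min(\bph,1/\vt)} .
\end{gather*}
By \eqref{eq:K2}, the numbers $\Lambda$, $\bph$ and $\log_2N$ are $e^{o(L_N)}$, while $Y/N\le(1+\Lambda)e^{-L_N}$. Therefore
\begin{equation}\label{eq:small}
\Lambda\to\infty,\qquad (\Lambda\bph\log_2N)^p\,Y/N\to0\quad\text{for every }p.
\end{equation}

With a triple $\sigma=(t,a,k)$ we associate the numbers
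$$y:=ta,\qquad d:=y-k,\qquad \theta:=1-\frac{k-1}{y},\qquad \mu=\mu(t,a,k):=t\psi_k(y)$$
and the random variables
$$S(u)=S_{t,a}(u):=\#\bigl(\Pi_t\cap(u,u+a]\bigr),\qquad m=m(t,a):=\min_{u\in\T}S(u),\qquad D(t,a):=y-m.$$
Primes and subscripts are inherited from the triple. We call $u$ \textit{bad} for $\sigma$ if $S(u)<k$. The function $S$ is right-continuous, has a.s.\ unit jumps, and jumps down at the points of $\Pi_t$.

For $N\le n<2N$ let $\sigma_n=(t_n,a_n,k_n)$, where $t_n:=(1+\eta)n$ and $a_n$ is defined by
$$\mu(t_n,a_n,k_n)=\ph,\qquad t_na_n\ge k_n+\sqrt{k_n}.$$
Let $E_n$ be the event that $[0,1-a_n)$ contains no point bad for $\sigma_n$, and let $E_n^\circ\subset E_n$ be the event that $\T$ contains none. Thus $E_n^\circ=\{D(t_n,a_n)\le d_n\}$.

\begin{prop}\label{prop}
With the unions taken over $N\le n<2N$,
$$\P\Bigl(\bigcup E_n^c\Bigr)\asymp\min(1,\ph/\delta)\quad\text{if }\ph\le1,\qquad 
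\P\Bigl(\bigcup E_n\Bigr)\asymp\min(1,e^{-\ph}/\delta)\quad\text{if }\ph\ge1 .$$
\end{prop}

We begin with some calculus. Call a triple \textit{admissible} if $t\asymp N$, $k\asymp K$ and $d\asymp\sqrt{\Lambda Y}$. Then $y\asymp Y$, $a\asymp Y/N$, $\theta\asymp\vt$ and $\theta^2y\asymp\Lambda$.

The triples $\sigma_n$ are well defined and admissible. Indeed, $k_n\asymp K$ by \eqref{eq:K1}. Write $\pi_j(y):=e^{-y}y^j/j!$. Stirling's formula gives $\pi_{k-1}(y)\asymp k^{-1/2}e^{-I}$, where $I=y(\theta+(1-\theta)\log(1-\theta))$ lies between $\theta^2y/2$ and $\theta^2y$. For $y\ge k+\sqrt k$ we have $1\le\theta^2k\le\theta^2y$, so
$$ce^{-\theta^2y}\le k\psi_k(y)\le Ce^{-\theta^2y/3}.$$
At $y=k+\sqrt k$ we have $\theta^2y\le2$. Since $k_n\ph/t_n\asymp e^{-\Lambda}\to0$, the number $a_n$ exists and $\theta^2y\asymp\Lambda$ for $\sigma_n$. The identity $y=k-1+\sqrt{y\cdot\theta^2y}$ then gives $y\asymp Y$ and $d\asymp\sqrt{\Lambda Y}$.

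Put $g(k,d):=\log\psi_k(k+d)$. For admissible triples,
\begin{gather*}
\partial_d g=-\theta+\frac{1-\theta}{\theta y}=-\theta\bigl(1+O(1/\Lambda)\bigr),\\
g(k+1,d)-g(k,d)=\frac ky-1-\log\frac ky+O(1/y).
\end{gather*}
The last expression is $O(\vt^2)$ if $K\ge\Lambda$, because then $k/y\ge c$. Hence two admissible triples satisfy
\begin{equation}\label{eq:pert}
\log\frac{\mu'}{\mu}=\log\frac{t'}t-\tilde\theta\,(d'-d)+O(\vt^2|k'-k|)\qquad\text{if } k=k'\text{ or }K\ge\Lambda,
\end{equation}
with some $\tilde\theta\asymp\vt$. With no restriction on $K$,
\begin{equation}\label{eq:ratio}
\frac{\mu(t,a,k+1)}{\mu(t,a,k)}=\frac yk\cdot\frac d{d+1}\ge\max\bigl(1+c\vt,\;cY/K\bigr).
\end{equation}
Now let $|n'-n|\le\gamma N$. From \eqref{eq:K1} and \eqref{eq:pert} we get
\begin{equation}\label{eq:reg}
\begin{gathered}
d_{n'}-d_n=O(\vt\gamma Y),\qquad a_{n'}/a_n=1+O(\gamma)\\
\text{if } k_n=k_{n'},\text{ or if }K\ge\Lambda\text{ and }\gamma Y\ge c.
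\end{gathered}
\end{equation}

We also need a crude bound. For any arc $J$ of length $O(Y/N)$,
\begin{equation}\label{eq:crude}
\P(J\text{ contains a point bad for some admissible triple})=O(1/\Lambda).
\end{equation}
To see this, rotate so that all windows involved lie in $(0,b]$ with $b=O(Y/N)$. The process $X_t:=\sup_{x\le b}|\#(\Pi_t\cap(0,x])-tx|$ is a submartingale with $\E X_t^2\le4tb$. A bad point forces $2X_t\ge d\ge c\sqrt{\Lambda Y}$ for some $t\le CN$, so \eqref{eq:crude} follows from Doob's inequality.

The next lemma concerns a single triple. Bounds of this kind are due to Janson~\cite{Janson}, and we include a proof of the version we need. Put $B:=\lceil(\Lambda\bph)^3\rceil$.

\begin{lem}\label{lem:one}
Let $\sigma$ be admissible with $\mu=O(\Lambda\bph)$. Let $q(\ell)$ be the probability that a given closed arc of length $\ell\le1/2$ contains a bad point. Then
$$\frac{\mu\ell}{1+\mu\ell}\le q(\ell)\le C\mu(\ell+a),\qquad Bq(\ell)=\mu+o(1)\quad\text{if }\ell=1/B+O(a).$$
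Moreover, $\P(m<k)\le C\mu$ and $\P(m\ge k)=(1+o(1))e^{-\mu}$.
\end{lem}

\begin{proof}
Put $j=k-1$. Call $u\in\Pi_t$ an \textit{entrance} if $S(u)=j$ and $[u-a,u)$ contains no bad point. Suppose that $S(u)=j$ and that $(u-a,u)$ contains $p$ points. As the window slides to the left from $u$, it first gains the point $u$. It then gains $p$ points and loses $j$ points in a uniformly random order. By the ballot theorem, $u$ is an entrance with probability $(p+1-j)_+/(p+1)$. So the intensity of entrances is
$$\tilde\mu=t\pi_j(y)\,\frac{\E(X-j)_+}{y}=t\pi_j(y)\Bigl(\theta+\frac{\E(j-X)_+}{y}\Bigr),$$
where $X$ is Poisson with mean $y$. As $\pi_{j-i}(y)\le(1-\theta)^i\pi_j(y)$, we have $\E(j-X)_+\le\pi_j(y)/\theta^2$. Since $\pi_j(y)=\mu a/(\theta y)$ and $\theta^2y\ge1$, this gives $\mu\le\tilde\mu\le\mu(1+\mu a)$.

Distinct entrances are more than $a$ apart. So at most one entrance $u\in[0,\ell]$ has no bad point in $[u+a,\ell]$. The latter condition is independent of $u$ being an entrance, whence $q(\ell)\ge\tilde\mu\ell(1-q(\ell))$.

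Conversely, the first bad point after $0$ is an entrance unless it lies in $[0,a]$. Hence $q(\ell)\le q(a)+\tilde\mu\ell$. Applying the same remark to the event that there is a bad point in $[2a,3a]$ and none in $[0,a]$, we get $q(a)(1-q(a))\le2a\tilde\mu$. By \eqref{eq:crude}, it follows that $q(a)\le4a\tilde\mu$.

Together with \eqref{eq:small} and $\mu^2/B\to0$, these bounds prove the claims on $q$, and $\P(m<k)\le 2q(1/2)\le C\mu$. Finally, the Harris inequality and independence give
$$(1-q(1/B))^B\le\P(m\ge k)\le(1-q(1/B-a))^B,$$
and both sides are $(1+o(1))e^{-\mu}$.
\end{proof}

Call $u\in\Pi_t$ a \textit{$j$-valley} if $S(u)=j$ and $S(v)\ge j$ for $|v-u|\le a/4$. Let $V_j$ be the event that $0$ is a $j$-valley.

\begin{lem}\label{lem:valley}
Let $(t,a,k)$ be admissible, $0\le j<k$ and $i:=k-1-j$. Let $c\le w\le C/\vt$, and suppose that $t'/t$ and $a'/a$ are $1+O(w^2/Y)$. Put
$$\Delta(u):=\bigl(S_{t',a'}(u)-t'a'\bigr)-\bigl(S_{t,a}(u)-ta\bigr).$$
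Then
\begin{equation}\label{eq:v1}
t\,\E^0\bigl[e^{\Delta(0)/w};V_j\bigr]\le C\vt\mu e^{-c\vt i},
\end{equation}
and for every $x\ge0$,
\begin{equation}\label{eq:v2}
\P\bigl(\Pi_t\ne\emptyset,\ m=j,\ D(t',a')\le D(t,a)-x\bigr)\le C\vt\mu e^{-c\vt i}e^{-x/w}\,\P(m\ge j).
\end{equation}
Furthermore, for any $a'$ with $|a'-a|\le a/8$,
\begin{equation}\label{eq:v3}
t\,\P^0\bigl(V_{k-1},\ S_{t,a'}(0)\ge k\bigr)\le C\vt\mu\, t|a'-a| .
\end{equation}
\end{lem}

\begin{proof}
Put $\rho:=j/y$, $\theta_j:=1-\rho=\theta+i/y$, $Z:=S_{t,a'}(0)$ and $\Delta_0:=Z-ta'-(j-y)$. We first show that on $\{S(0)=j\}$,
\begin{equation}\label{eq:time}
\E^0\bigl(e^{\Delta(0)/w}\big|\Pi_t\bigr)\le Ce^{Cw\theta_j}e^{\lambda\Delta_0}
\end{equation}
for a non-random $\lambda\in(0,1/w]$. If $t'\ge t$, then $\Delta(0)-\Delta_0$ is an independent centred Poisson variable of variance $O(w^2)$, and we take $\lambda=1/w$. If $p:=t'/t<1$, then $S_{t',a'}(0)$ is conditionally binomial with parameters $Z$ and $p$. With $\lambda:=\log(1-p+pe^{1/w})$, the left-hand side of \eqref{eq:time} equals
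$$\exp\bigl(\lambda\Delta_0+(\lambda-p/w)ta'+(1/w-\lambda)(y-j)\bigr).$$
Here $0\le\lambda-p/w\le(1-p)/w^2$ and $1-p=O(w^2/Y)$, which proves \eqref{eq:time}.

Next consider a continuous-time walk $W$ that jumps by $+1$ at rate $\alpha\ge1$ and by $-1$ at rate $\alpha-b$, where $0<b\le\alpha$. Let $\zeta$ be its hitting time of $-1$. From a starting point $x\ge0$, we have $\P_x(\zeta=\infty)=1-(1-b/\alpha)^{x+1}\le(x+1)b$. Conditioning on $\zeta<\infty$ interchanges the two rates, so $\E_x[\zeta;\zeta<\infty]\le(x+1)/b$. Consequently
\begin{equation}\label{eq:walk}
\begin{gathered}
\P_x(\zeta>T)\le(x+1)\Bigl(b+\frac1{bT}\Bigr),\\
\E_0[W_T+1;\zeta>T]=1+b\,\E_0\min(\zeta,T)\le2+b^2T .
\end{gathered}
\end{equation}

Rescale space by the factor $t$ and condition on $S(0)=j$. The law of the points in $(0,y/4]\cup(3y/4,y]$ then has a bounded density with respect to the Poisson process of intensity $\rho$. Indeed, on configurations of $r\le j$ points this density is $\pi_{j-r}(j/2)/\pi_j(j)\le C$. So we may replace these points by that Poisson process at the cost of a constant factor.

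After the replacement, sliding the window to the right and to the left by up to $y/4$ turns $S-j$ into two independent walks with rates $1$ and $\rho$. They start from $0$ and $1$ respectively, and $V_j$ says that both stay non-negative. As $\theta_j^2y\ge1$, \eqref{eq:walk} gives $\P_x(\zeta>y/8)\le9(x+1)\theta_j$ for such a walk. In particular, the left walk contributes a factor of at most $18\theta_j$.

Write the right walk as $\xi-\chi$, where $\xi$ and $\chi$ are Poisson processes of rates $1$ and $\rho$. Put $\beta:=t|a'-a|$, so that $\beta=O(w^2)=O(Y/\Lambda)$ and $\beta\le y/8$. Then $\Delta_0=\xi(\beta)-\beta$ if $a'\ge a$, and $\Delta_0=\beta-\chi(\beta)$ otherwise. In either case the weight $e^{\lambda\Delta_0}$ has mean at most $Ce^{Cw\theta_j}$. Tilting by it changes one rate during $[0,\beta]$, from $1$ to $e^\lambda$ or from $\rho$ to $\rho e^{-\lambda}$. The drift on this interval becomes some $b\le\theta_j+C/w$. By the Markov property at time $\beta$ and \eqref{eq:walk}, the tilted walk stays non-negative with probability at most $9\theta_j(2+b^2\beta)\le C\theta_je^{Cw\theta_j}$. Altogether,
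$$t\,\E^0\bigl[e^{\Delta(0)/w};V_j\bigr]\le Ct\pi_j(y)\theta_j^2e^{Cw\theta_j}.$$
Now $\pi_j(y)\le e^{-\theta i}\pi_{k-1}(y)$, $\theta_j\le\theta e^{i/(\theta y)}$ and $w\theta_j\le C+Ci/(\theta y)$. Since $1/(\theta y)=o(\theta)$, we obtain \eqref{eq:v1}.

The bound \eqref{eq:v3} is trivial if $a'\le a$. Otherwise we argue in the same way without tilting. The right walk now contributes
$$\P_0(\xi(\beta)\ge1,\ \zeta>y/4)\le9\theta\,\E[\xi(\beta)+1;\xi(\beta)\ge1]\le18\theta\beta .$$

Finally, on the event in \eqref{eq:v2} the minimum of $S$ is attained at some $u\in\Pi_t$. This point is a $j$-valley with $\Delta(u)\ge x$. Let $H$ be the event that $S\ge j$ outside $[-2a,2a]$. Under $\P^0$ it has the same probability as under $\P$, and it is independent of $V_j$ and $\Delta(0)$. By the Harris inequality and \eqref{eq:crude}, $\P(H)\le2\P(m\ge j)$. So \eqref{eq:v2} follows from \eqref{eq:v1} and the Mecke formula.
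\end{proof}

\begin{proof}[\bf Proof of the upper bounds in Proposition~\ref{prop}]
The event that for no $n$ the arc $[1-a_n,1)$ contains a point bad for $\sigma_n$ is increasing. By \eqref{eq:crude}, its probability is at least $1/2$. The Harris inequality thus gives $\P(\bigcup E_n)\le2\P(\bigcup E_n^\circ)$. Also $E_n^c\subset(E_n^\circ)^c$. Split $[N,2N)$ into $O(1/\delta)$ blocks of length at most $\delta N$. It suffices to show that, with the unions taken over one block,
\begin{equation}\label{eq:block}
\P\Bigl(\bigcup(E_n^\circ)^c\Bigr)\le C\ph\quad\text{if }\ph\le1,\qquad \P\Bigl(\bigcup E_n^\circ\Bigr)\le Ce^{-\ph}\quad\text{if }\ph\ge1 .
\end{equation}

\textit{Case $h\le2$.} Here $\delta Y\le2h\le4$, so $k_n$ takes $O(1)$ values in the block. Fix one value $k$. Let $t_-,a_-$ be the smallest and $t_+,a_+$ the largest values of $t_n,a_n$ over the $n$ in the block with $k_n=k$. For these $n$,
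$$(E_n^\circ)^c\subset\{m(t_-,a_-)<k\},\qquad E_n^\circ\subset\{m(t_+,a_+)\ge k\}.$$
By \eqref{eq:reg}, $t_\pm a_\pm=t_na_n+O(h)$. So $\mu(t_\pm,a_\pm,k)=\ph e^{O(1/\bph)}$ by \eqref{eq:pert}, and Lemma~\ref{lem:one} gives \eqref{eq:block}.

\textit{Case $h>2$.} Here $\vt<1/2$, so $K\ge\Lambda$, and $\delta Y=h^2$. Let $d_*$ be one of the values of $d_n$ in the block. By \eqref{eq:reg} and $\vt h\le1$, we have $d_n=d_*+O(h)$ throughout the block. Moreover, all the points $(t_n,a_n)$ lie in a rectangle $Q$ on which each coordinate varies by a factor $1+O(\delta)$.

Let $(t,a)\in Q$ and let $j$ be an integer with $v:=ta-j-d_*=O(1/\vt)$. Then $j$ differs from the values of $k_n$ in the block by $O(h^2+|v|)=o(K)$. So $(t,a,j)$ is admissible, and \eqref{eq:pert} gives
\begin{equation}\label{eq:muQ}
\mu(t,a,j)=\ph\exp\bigl(O(\vt(h+|v|))\bigr).
\end{equation}
If $\ph\ge1$, it follows that for some constant $C_1\ge1$ and all $j$ with $v\ge0$,
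\begin{equation}\label{eq:growth}
\P(m(t,a)\ge j)\le Ce^{-\ph+C_1v/h}.
\end{equation}
For $v\le1/\vt=h\ph$ this comes from \eqref{eq:muQ} and Lemma~\ref{lem:one}, and for larger $v$ it is trivial.

Let $Q_r$ be the grid of $(2^r+1)^2$ points that divides each side of $Q$ into $2^r$ equal parts. For $z\in Q_r$ with $r\ge1$, let $z^-$ be a nearest point of $Q_{r-1}$. Let $R$ be the least integer with $2^R\ge h^2$. The function $m$ is monotone in both arguments, and $ta$ varies by $O(1)$ on each cell of $Q_R$. Hence the supremum and the infimum of $D$ over $Q$ differ by $O(1)$ from those over $Q_R$. Put
$$w_r:=\frac{h\,2^{-r/2}}{2C_1},\qquad x_r:=4rw_r,\qquad 1\le r\le R,$$
so that $\sum x_r=O(h)$. Lemma~\ref{lem:valley} applies with $w=w_r$ to the points $z\in Q_r$ and $z^-$, taken in either order. We may assume that $\Pi_{N/4}\ne\emptyset$, since $e^{-N/4}$ is negligible in \eqref{eq:block}.

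Let $\ph\le1$. If some $E_n^\circ$ fails, then $D(z)>b_R:=d_*-Ch$ for some $z\in Q_R$. Define $b_{r-1}:=b_r-x_r$. Following the chain $z,z^-,\dots$, we find either $z\in Q_0$ with $D(z)>b_0$, or $r\ge1$ and $z\in Q_r$ with
$$D(z)>b_r,\qquad D(z^-)\le b_r-x_r.$$
The first alternative has probability $O(\ph)$, by \eqref{eq:muQ} and Lemma~\ref{lem:one}. For the second, apply \eqref{eq:v2} with $(t,a)=z$, $(t',a')=z^-$, $k=\lceil ta-b_r\rceil$ and $x=x_r$. Here $\mu\asymp\ph$ by \eqref{eq:muQ}, and summation over $j$ gives the bound $C\ph e^{-4r}$ for each $z$. Since $\sum4^re^{-4r}<\infty$, the first half of \eqref{eq:block} follows.

Let $\ph\ge1$. If some $E_n^\circ$ occurs, then $D(z)\le b_R:=d_*+Ch$ for some $z\in Q_R$. Now define $b_{r-1}:=b_r+x_r$. We find either $z\in Q_0$ with $D(z)\le b_0$, or $r\ge1$ and $z\in Q_r$ with
$$D(z)\le b_r,\qquad D(z^-)>b_r+x_r.$$
The first alternative has probability $O(e^{-\ph})$ by \eqref{eq:growth}. For the second, apply \eqref{eq:v2} with $(t,a)=z^-$, $(t',a')=z$, $k=\lceil ta-b_r\rceil$ and $x=ta-j-b_r$. The relevant values of $x$ exceed $x_r$ and have unit spacing, and $\vt\mu\asymp1/h$. By \eqref{eq:growth} and $C_1/h\le1/(2w_r)$, the probability for each $z$ is at most
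$$\frac Ch\sum_{x>x_r}e^{-x/w_r}e^{-\ph+C_1x/h}\le\frac{C(1+w_r)}h\,e^{-\ph-x_r/(2w_r)}\le Ce^{-\ph-2r}.$$
Since $\sum4^re^{-2r}<\infty$, the second half of \eqref{eq:block} follows.
\end{proof}

The lower bounds need two decorrelation estimates. In both, $n$ and $n'$ are distinct integers in $[N,2N)$, and we put $\gamma:=|n-n'|/N$ and $a_*:=\max(a_n,a_{n'})$. Let $F_n(J)$ be the event that the closed arc $J$ contains a point bad for $\sigma_n$. Considering $B$ equally spaced copies of an arc $J_0$ of length $1/B-a_*$, we get by independence
\begin{equation}\label{eq:arcs}
\P(E_n^\circ\cap E_{n'}^\circ)\le\exp\bigl(-B\,\P(F_n(J_0)\cup F_{n'}(J_0))\bigr).
\end{equation}

\begin{lem}\label{lem:long}
For an arc $J$ of length $\ell\in[1/(2B),1/2]$,
\begin{equation}\label{eq:long1}
\P(F_n(J)\cap F_{n'}(J))\le C(\ph\ell)^2+C\ph\ell e^{-c\Lambda\gamma}.
\end{equation}
If $\ph\ge1$, then
\begin{equation}\label{eq:long2}
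\P(E_n^\circ\cap E_{n'}^\circ)\le C\exp\bigl(-2\ph+C\ph e^{-c\Lambda\gamma}\bigr).
\end{equation}
\end{lem}

\begin{proof}
Write $\sigma_n=(t,a,k)$ and $\sigma_{n'}=(t',a',k')$, and assume $t<t'$. Cut $J$ into arcs of lengths between $a_*$ and $2a_*$. Events for distinct non-adjacent arcs are independent, and by Lemma~\ref{lem:one} such pairs contribute $O((\ph\ell)^2)$. For \eqref{eq:long1} it remains to show that
$$\P(F_n(I)\cap F_{n'}(I))\le C\ph a_*e^{-c\Lambda\gamma}$$
for every arc $I$ of length at most $4a_*$.

Call the points of $\Pi_{t'}\setminus\Pi_t$ new. Given $\Pi_{t'}$, its points are independently new with probability $s:=1-t/t'\asymp\gamma$. On $F_{n'}(I)$, let $u$ be the first point of $I$ that is bad for $\sigma_{n'}$. The number of new points in $(u,u+a']$ is conditionally binomial with mean at most $sy'(1-\theta')$. By Bernstein's inequality, it exceeds $sy'(1-\theta'/2)$ with conditional probability at most $\exp(-csy'\theta'^2)\le e^{-c\Lambda\gamma}$.

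Otherwise, some window of length $a'$ starting in $I$ contains at most $sy'(1-\theta'/2)$ new points. This event is independent of $\Pi_t$. It forces the compensated counting function of the new points to deviate by at least $sy'\theta'/4$ on an arc where their mean number is $O(sy')$. By Doob's inequality for the exponential martingales, its probability is at most $2e^{-c\Lambda\gamma}$. Thus
$$\P(F_n(I)\cap F_{n'}(I))\le 2e^{-c\Lambda\gamma}\bigl(\P(F_{n'}(I))+\P(F_n(I))\bigr),$$
and Lemma~\ref{lem:one} completes the proof of \eqref{eq:long1}. The bound \eqref{eq:long2} follows from \eqref{eq:arcs} and \eqref{eq:long1}, since $B\,\P(F_n(J_0))=\ph+o(1)$, and likewise for $n'$.
\end{proof}

\begin{lem}\label{lem:short}
There is a constant $\varepsilon\in(0,1)$ with the following property. Let $\ph\ge1$ and $\Lambda\gamma\le\varepsilon/2$. If $\gamma Y\le\varepsilon$, assume also that $k_n=k_{n'}$. Then
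$$\P(E_n^\circ\cap E_{n'}^\circ)\le C\exp\bigl(-\ph-c\sqrt{\gamma/\delta}\bigr).$$
\end{lem}

\begin{proof}
Write $\sigma_n=(t,a,k)$ and $\sigma_{n'}=(t',a',k')$, this time with $t'<t$. Then $\Pi_{t'}$ is obtained from $\Pi_t$ by deleting points independently with probability $s:=1-t'/t\asymp\gamma$. Put $F:=F_n(J_0)$ and $F':=F_{n'}(J_0)$. By \eqref{eq:arcs} and Lemma~\ref{lem:one}, it is enough to prove
\begin{equation}\label{eq:goal}
B\,\P(F'\setminus F)\ge c\sqrt{\gamma/\delta}-C .
\end{equation}
We will find a window that is nearly bad for $\sigma_n$ and becomes bad for $\sigma_{n'}$ after the deletions.

Let $w:=\sqrt{\gamma Y}\le1/\vt$, $k_+:=k+\lceil w\rceil$ and $\mu_+:=\mu(t,a,k_+)$. The triple $(t,a,k_+)$ is admissible. If $\gamma Y\le\varepsilon$, then $k_+=k+1$, and $\mu_+\asymp\ph Y/K=O(\Lambda\ph)$ by the identity in \eqref{eq:ratio}. If $\gamma Y>\varepsilon$, then $Y>2\Lambda$, so $K>\Lambda$ and $\mu_+\asymp\ph$ by \eqref{eq:pert}.

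Let $H$ be the event that $k\le\min_{J_0}S<k_+$ and that $S\ge k_+$ within distance $a$ of the ends of $J_0$. It is determined by $\Pi_t$ and is disjoint from $F$. By Lemma~\ref{lem:one}, \eqref{eq:small} and \eqref{eq:ratio},
\begin{equation}\label{eq:H}
B\,\P(H)\ge\mu_+-\ph-o(1)\ge c\vt\lceil w\rceil\mu_+-o(1).
\end{equation}
On $H$, the first minimiser $u$ of $S$ in $J_0$ is a $j$-valley for some $k\le j<k_+$.

\textit{Case $\gamma Y\le\varepsilon$.} Here $j=k=k'$, and $t|a'-a|\le C\varepsilon$ by \eqref{eq:reg}. Apply \eqref{eq:v3} to $(t,a,k+1)$. The expected number of $k$-valleys $v\in J_0$ with $S_{t,a'}(v)>k$ is at most $C\varepsilon\vt\mu_+/B$. The constants in this case do not depend on $\varepsilon$, so we can fix $\varepsilon$ so small that
$$B\,\P\bigl(H,\ S_{t,a'}(u)\le k\bigr)\ge c\vt\mu_+-o(1).$$
Given $\Pi_t$ in this event, $u$ is bad for $\sigma_{n'}$ with probability at least $1-(1-s)^k\ge cK\gamma$. Hence
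$$B\,\P(F'\setminus F)\ge c\vt\ph\gamma Y-o(1)=c\gamma Y/h-o(1)\ge c\gamma/\delta-o(1),$$
which implies \eqref{eq:goal}.

\textit{Case $\gamma Y>\varepsilon$.} Now $w\ge\sqrt\varepsilon$ and $K\asymp Y$. By \eqref{eq:reg}, $a'/a=1+O(w^2/Y)$ and $d'-d=O(w)$. Apply \eqref{eq:v1} to the triple $(t,a,k_+)$ and the pair $(t,a')$. The expected number of $j$-valleys $v\in J_0$ with $k\le j<k_+$ and $S_{t,a'}(v)>ta'+j-y+xw$ is at most $C\vt\lceil w\rceil\mu_+e^{-x}/B$. Take $x$ to be a large constant and put $Z_0:=\lceil ta'-d+(x+1)w\rceil$. Then \eqref{eq:H} gives
$$B\,\P\bigl(H,\ S_{t,a'}(u)\le Z_0\bigr)\ge c\vt\ph w-o(1).$$

We have $Z_0=k+O(w^2)\asymp Y$. Since $sd=O(\vt w^2)=O(w)$, we also have
$$(1-s)Z_0=y'-d+O(w)=k'+O(w).$$
Given $\Pi_t$ in the last event, $S_{t',a'}(u)$ is stochastically at most $Z_0-X$, where $X$ is binomial with parameters $Z_0$ and $s$. So $u$ is bad for $\sigma_{n'}$ with probability at least $\P(X>\E X+Cw)$. Here $s\to0$ and $\E X\asymp w^2\ge\varepsilon$. This probability is therefore bounded away from zero, by the Poisson approximation along subsequences where $w$ is bounded and by the central limit theorem where $w\to\infty$. Hence
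$$B\,\P(F'\setminus F)\ge cw/h-o(1)\ge c\sqrt{\gamma/\delta}-o(1),$$
and \eqref{eq:goal} holds again.
\end{proof}

\begin{proof}[\bf Proof of the lower bounds in Proposition~\ref{prop}]
Let $\mathcal N$ be the set of integers $N+i\lceil\delta N\rceil$ in $[N,2N)$. Since $\delta N\to\infty$, we have $\#\mathcal N\asymp1/\delta$. We use the inequality $\P(Z>0)\ge(\E Z)^2/\E Z^2$.

If $\ph\le1$, then $\delta=1/\Lambda$. Let $Z$ count the $n\in\mathcal N$ for which $F_n([0,1/2])$ occurs; this event is contained in $E_n^c$. Lemma~\ref{lem:one} gives $\E Z\asymp\ph/\delta$, and \eqref{eq:long1} gives $\E Z^2\le C(\E Z)^2+C\,\E Z$. This proves the first lower bound.

Let $\ph\ge1$, and let $p$ be a large integer constant. Classify the $n\in\mathcal N$ by the residues modulo $p$ of $k_n$ and of $\lfloor2\Lambda n/(\varepsilon N)\rfloor$. Let $\mathcal N'$ be a largest class, so that $\#\mathcal N'\asymp1/\delta$. Any two elements of $\mathcal N'$ satisfy either $\Lambda\gamma\le\varepsilon/2$ or $\Lambda\gamma\ge(p-1)\varepsilon/2$.

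If $p$ is large enough, Lemma~\ref{lem:short} applies to all pairs of the first kind, because $\gamma Y\le\varepsilon$ implies $|k_n-k_{n'}|<p$ by \eqref{eq:K1}. Also, for large $p$, the bound \eqref{eq:long2} is at most $Ce^{-3\ph/2}$ for all pairs of the second kind. It is at most $Ce^{-2\ph}$ when $\Lambda\gamma\ge\ph$. For a given $n$, the number of $n'\in\mathcal N$ with $\Lambda\gamma<\ph$ is $O(\ph/(\Lambda\delta))=O(\ph^3)$. Hence for $n\in\mathcal N'$,
$$\sum_{n'\in\mathcal N'}\P(E_n^\circ\cap E_{n'}^\circ)\le Ce^{-\ph}\sum_{r\ge0}e^{-c\sqrt r}+C\ph^3e^{-3\ph/2}+\frac C\delta e^{-2\ph}\le Ce^{-\ph}\Bigl(1+\frac{e^{-\ph}}\delta\Bigr).$$
Let $Z$ count the $n\in\mathcal N'$ for which $E_n^\circ$ occurs. Then $\E Z\asymp e^{-\ph}/\delta$ by Lemma~\ref{lem:one}, and $\E Z^2\le C(\E Z)^2+C\,\E Z$. This proves the second lower bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
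Write the series in (a) or (b) as $\sum T_n(\ph_n)/n$. The function $T_n$ is increasing in case (a), and decreasing on $[2,\infty)$ in case (b). Suppose first that for large $n$,
\begin{equation}\label{eq:range}
(\log n)^{-3}\le\ph_n\le(\log n)^{-1/2}\ \text{ in case (a)},\qquad 3\le\ph_n\le3\log_2n\ \text{ in case (b)}.
\end{equation}
Let $N$ run through the powers of $2$. By \eqref{eq:K1}, $T_n\asymp T_N$ for $N\le n\le2N$. So by monotonicity our series converges or diverges together with $\sum_NT_N(\ph_N)$ and with $\sum_NT_N(\ph_{2N})$.

Realise $U_1,U_2,\dots$ as the positions of the points of $\Pi$ in order of time, and put $\eta_N:=N^{-1/2}\log_2N$. By the law of the iterated logarithm, almost surely for all large $N$,
\begin{equation}\label{eq:couple}
\Pi_{(1-\eta_N)n}\subset\{U_1,\dots,U_n\}\subset\Pi_{(1+\eta_N)n},\qquad N\le n<2N .
\end{equation}
Note that $M_n^{(k)}>a$ exactly when some window $(u,u+a]$ with $0\le u<1-a$ contains fewer than $k$ sample points. By \eqref{eq:pert} and \eqref{eq:small}, used with $\ph=\ph_n$,
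\begin{equation}\label{eq:depo}
\mu\bigl((1\pm\eta_N)n,\,y_n/n,\,k_n\bigr)=\ph_ne^{O(\vt Y\eta_N)}=\ph_n\bigl(1+o(1/\log_2N)\bigr).
\end{equation}

Consider (b). Take first $(\eta,\ph)=(\eta_N,\ph_N-1)$ in Proposition~\ref{prop}. Then $a_n\ge y_n/n$ by \eqref{eq:depo} and the monotonicity of $\psi_k$. So under \eqref{eq:couple}, the event $\{nM_n^{(k_n)}\le y_n\}$ implies $E_n$. Take next $(\eta,\ph)=(-\eta_N,\ph_{2N}+1)$. Then $a_n\le y_n/n$, and $E_n$ implies $\{nM_n^{(k_n)}\le y_n\}$. For these two choices, $e^{-\ph}/\delta$ is of order $T_N(\ph_N)$ and $T_N(\ph_{2N})$ respectively. Proposition~\ref{prop} and Lemma~\ref{lem:BC}, applied to the events $\bigcup_{N\le n<2N}E_n$, now prove (b).

Consider (a). For $(\eta,\ph)=(-\eta_N,2\ph_N)$, the event $\{nM_n^{(k_n)}>y_n\}$ implies $E_n^c$ under \eqref{eq:couple}. For $(\eta,\ph)=(\eta_N,\ph_{2N}/2)$, the reverse implication holds. In both cases $1/\delta=\Lambda\asymp L_N+\log_2N$ by \eqref{eq:range}, and we conclude in the same way.

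It remains to remove \eqref{eq:range}. Whenever we modify $\ph_n$, we redefine $y_n$ accordingly.

In case (a), suppose that $\ph_n>(\log n)^{-1/2}$ for infinitely many $n$, and put $\tilde\ph_n:=\min(\ph_n,(\log n)^{-1/2})$. By monotonicity, the partial sums of $\sum\tilde\ph_r/r$ up to such large $n$ are at least $c\sqrt{\log n}$. So the series diverges for both sequences, and passing to $\tilde\ph_n$ only shrinks the events. In case (b), if $\ph_n$ is bounded, the same is true of $\tilde\ph_n:=\max(\ph_n,3)$; if it is unbounded, then $\ph_n\ge3$ eventually. We may therefore assume $\ph_n\le(\log n)^{-1/2}$ in (a) and $\ph_n\ge3$ in (b).

Finally, put $\ph_n^*:=(\log n)^{-3}$ in (a) and $\ph_n^*:=3\log_2n$ in (b). As $L_n\le\log n$, the series for $\ph_n^*$ converges, and we have shown that the corresponding events a.s.\ occur only finitely often. Replace $\ph_n$ by $\max(\ph_n,\ph_n^*)$ in (a) and by $\min(\ph_n,\ph_n^*)$ in (b). Each event becomes the union of the two events, and each term of the series becomes the larger of the two terms. This changes neither the probability in question nor the convergence of the series, and the new sequence satisfies \eqref{eq:range}.
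\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
Here $L_n\asymp\log n$. By Theorem~\ref{thm:main}(b) with $\ph_n=3\log_2n$, almost surely $nM_n^{(k_n)}\ge k_n+\sqrt{k_n}$ for all large $n$. So the events in (a) and (b) eventually coincide with $\{\Phi_n<\ph_n\}$ and $\{\Phi_n\ge\ph_n\}$. For $v>0$, take $\ph_n=(\log n)^{-v}$ in (a) and $\ph_n=v\log_2n$ in (b). Both series converge for $v>2$ and diverge for $v<2$, which gives the first two relations.

Next take $\ph_n=2\log_2n+v\log_3n$, and put $\kappa:=\min(\max(b/2,0),1)$. The terms of the series in (b) are
$$\frac{(\log_2n)^{1+\kappa-v+o(1)}}{n\log n},$$
so it converges for $v>2+\kappa$ and diverges for $v<2+\kappa$. This gives the third relation.

For fixed $k$, the first two relations show that $nM_n^{(k)}=\log n+O(\log_2n)$ almost surely. Hence $G_n^{(k)}=-\log\Phi_n+O(\log_2n/\log n)$, and \eqref{eq:fixed} follows from the third relation with $b=-\infty$.
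\end{proof}

\end{document}
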